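# On the dimension dependence of the domination number for random class cover catch digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the line, a class cover catch digraph with $m$ non-target points has domination number at most $2m$. In Euclidean $\mathbb R^q$ the worst-case coefficient of $m$ is the kissing number, which is exponential in $q$. We show that it becomes nearly linear in $q$ when an i.i.d. target sample grows and the non-target points stay fixed in a compact subset of the interior of its support. Up to an additive constant depending only on these two sets, the best coefficient then lies between $q+1$ and $(1+o(1))q\ln q$. For arbitrary disjoint classes with unconstrained centers and $m\ge 2q+2$, the worst-case cover has size between $qm/4$ and $O(mq\ln q)$. Its linear programming relaxation has worst-case value exactly $m+1$ in every dimension.

*Keywords:* Class cover problem; Random digraph; Domination number; Empty ball; Fractional cover

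## 1. Class covers in $\mathbb R^q$

Let $\mathcal X$ (the target class) and $\mathcal Y$ be disjoint nonempty finite subsets of Euclidean $\mathbb R^q$, $q\ge2$, of sizes $n$ and $m$. Write $B(c,R)$ for an open ball and $r(x):=\min_{y\in\mathcal Y}|x-y|$. A set is *pure* if it misses $\mathcal Y$.

**Definition.** The *cover number* $\nu(\mathcal X,\mathcal Y)$ is the least number of pure balls whose union contains $\mathcal X$. The *fractional cover number* $\nu^*(\mathcal X,\mathcal Y)$ is the least total of nonnegative weights on pure balls such that each target point lies in balls of weight at least one.

**Definition** (Priebe et al., 2001). The *class cover catch digraph* $G$ has an edge from $x\in\mathcal X$ to every target point in the *catch ball* $B(x,r(x))$. Its *domination number* $\gamma(G;n,m)$ is the least number of catch balls covering $\mathcal X$. Thus $\nu^*\le\nu\le\gamma$.

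For $q=1$, Priebe et al. (2001) proved $\gamma\le 2m$. For uniform data on an interval or a circle they also found the limit law of $\gamma$ as $n\to\infty$ with $m$ fixed. Further one-dimensional limit theorems appear in DeVinney and Wierman (2002) and Xiang and Wierman (2009). Ceyhan et al. (2021) give laws of large numbers in higher dimensions.

The known extension of the bound $2m$ is $\gamma\le\tau_qm$, where $\tau_q$ is the kissing number (see DeVinney and Priebe, 2006). To obtain it, repeatedly select the farthest uncovered target point in the Voronoi cell of each $y\in\mathcal Y$; any two selected points subtend at least $60^\circ$ at $y$. A tiny kissing configuration around each $y$ gives equality. The number $\tau_q$ is exponential in $q$. We know of no earlier bound that is linear in $m$ and subexponential in $q$, either for $\nu$ or for the limiting domination number.

We prove such bounds (Theorems 2 and 3, the latter when $\mathcal Y$ lies in a compact subset of the interior of the target support). We also construct examples showing that a factor of order $q$ is necessary. The upper and lower bounds differ by a factor of order $\ln q$.

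Our starting point is the reflection argument of Steinitz (1928), extended to all dimensions by Grünbaum and Jucovič (1974); see Padrol and Ziegler (2015, Theorem 3). In the present language it yields a pure ball with two target points when $n>m+1$. Related planar results are in Dillencourt (1990) and Biniaz (2019). Lemma 1 develops that argument into a fractional cover with a quantitative margin. We round this cover by sampling and patching, following Rogers (1957). To control the number of scales we use nested nets, a standard device (see, e.g., Har-Peled and Mendel, 2006).

## 2. Cover number for unconstrained class covers

A *region* is an open ball or an open half-space. A finite subset of a pure half-space lies in a pure ball, so regions may replace balls in the definitions of $\nu$ and $\nu^*$.

Let $\sigma$ be the uniform probability measure on unit vectors. Fix unit vectors $u_0,\dots,u_q$ forming a regular simplex. Its inradius is $1/q$, so
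$$\max_i\langle u_i,z\rangle\ge |z|/q\qquad(z\in\mathbb R^q).\tag{1}$$

**Definition.** For $y\in\mathcal Y$ and a unit vector $u$, let $P(y,u)$ be the union of those balls $B(y+tu,t)$, $t>0$, that are pure. Put $\mathcal Y^*:=\mathcal Y\cup\{\infty\}$ and
$$P(\infty,u):=\Big\{x:\langle u,x\rangle>\max_{y\in\mathcal Y}\langle u,y\rangle\Big\}.$$
All these sets are pure regions.

**Lemma 1.** *Let $x\notin\mathcal Y$ and $0\le\delta<1$. Let $D$ be the closed ball with center $x$ and radius $\delta r(x)$. Then*
$$\sum_{y\in\mathcal Y^*}\sigma\{u:D\subset P(y,u)\}\ \ge\ \Big(\frac{1-\delta}{1+\delta}\Big)^{q-1}.$$

**Proof.** Take $x=0$, and write $r=r(0)$ and $\rho=\delta r$. For unit vectors $v$ define
$$f_y(v):=\frac{2(\langle v,y\rangle+\rho)}{|y|^2-\rho^2}\quad(y\in\mathcal Y),\qquad f_\infty(v):=0.$$
These affine functions have distinct linear parts, because $s/(s^2-\rho^2)$ is positive and strictly decreasing for $s>\rho$. Let $V_y$ be the set of $v$ at which $f_y$ is strictly the largest. Ties have measure zero, so $\sum_{y\in\mathcal Y^*}\sigma(V_y)=1$.

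If $v\in V_\infty$, then $\langle v,y\rangle<-\rho$ for every $y\in\mathcal Y$, and so $D\subset P(\infty,v)$. The term $y=\infty$ is therefore at least $\sigma(V_\infty)$.

Now let $y\in\mathcal Y$ and $v\in V_y$, and put $t:=1/f_y(v)>0$. For each $y'\in\mathcal Y$,
$$|y'-tv|^2-(t+\rho)^2=(|y'|^2-\rho^2)\,(1-tf_{y'}(v)).$$
Hence the closure of $B(tv,t+\rho)$, which contains $D$, meets $\mathcal Y$ only in the boundary point $y$. Define the unit vector $u=\varphi(v)$ by
$$tv=y+(t+\rho)u.$$
For $s$ slightly larger than $t+\rho$, the ball $B(y+su,s)$ is pure and contains all of that closure except $y$. Therefore $D\subset P(y,\varphi(v))$.

Let $v'\in V_y$ have corresponding values $t',u'$. Computing $|tv-t'v'|^2$ in polar coordinates about $0$ and about $y$ gives
$$(t-t')^2+tt'|v-v'|^2=(t-t')^2+(t+\rho)(t'+\rho)|u-u'|^2.$$
Since $r\le|y|\le 2t+\rho$, we have $t/(t+\rho)\ge(1-\delta)/(1+\delta)$, and likewise for $t'$. Thus
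$$|\varphi(v)-\varphi(v')|\ge\frac{1-\delta}{1+\delta}\,|v-v'|.$$
As $\sigma$ is a multiple of $(q-1)$-dimensional Hausdorff measure,
$$\sigma(\varphi(V_y))\ge\Big(\frac{1-\delta}{1+\delta}\Big)^{q-1}\sigma(V_y).$$
Summing over $y$ completes the proof. □

On the line, the $m+1$ gaps of $\mathcal Y$ cover the target class. The case $\delta=0$ of Lemma 1 shows that this count holds fractionally in every dimension.

**Theorem 1.** *We have $\nu^*(\mathcal X,\mathcal Y)\le\min(n,m+1)$, and some pure ball contains at least $\lceil n/(m+1)\rceil$ target points. Both bounds are attained for all $q,n,m$.*

**Proof.** Give each $A\subset\mathcal X$ the weight $\sum_{y\in\mathcal Y^*}\sigma\{u:P(y,u)\cap\mathcal X=A\}$. Every set of positive weight lies in a pure ball, and the weights total $m+1$. By Lemma 1, each target point receives weight at least one. Hence $\nu^*\le m+1$, and the weighted mean of $|A|$ is at least $n/(m+1)$. The bound $\nu^*\le n$ is trivial.

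For equality, put both classes on a line and divide $\mathcal X$ as evenly as possible among the $m+1$ gaps. By convexity, a pure ball meets at most one gap. □

To obtain an integral cover, we first treat points that see their nearest neighbor as part of an isolated cluster. For $x\notin\mathcal Y$, fix a nearest point $a(x)\in\mathcal Y$. Let $E$ be the set of $x\notin\mathcal Y$ for which some $b\in\mathcal Y$ satisfies
$$r(x)/(4q)\le|a(x)-b|\le4q\,r(x).\tag{2}$$

**Lemma 2.** *The regions $P(y,u_i)$, with $y\in\mathcal Y$ and $0\le i\le q$, cover $\mathbb R^q\setminus(\mathcal Y\cup E)$.*

**Proof.** Let $x\notin\mathcal Y\cup E$, and put $a=a(x)$, $r=r(x)$ and $Q=\mathcal Y\cap B(a,r/(4q))$. By (1), choose $i$ with $\langle u_i,x-a\rangle\ge r/q$. Let $y$ maximize $\langle u_i,\cdot\rangle$ on $Q$. With $t=qr$,
$$|x-y|^2\le(9r/8)^2<3r^2/2\le2t\langle u_i,x-y\rangle,$$
so $x\in B(y+tu_i,t)$. This ball misses $Q$ by the choice of $y$. It lies in $B(a,4qr)$, which contains no point of $\mathcal Y\setminus Q$ because $x\notin E$. So the ball is pure. □

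**Lemma 3.** *Let $0<\delta<1$ and $\ell:=\lceil\log_2(32q)\rceil$. Then $E$ is covered by at most $4\ell m(7/\delta)^q$ balls of the form $B(x,\delta r(x))$, $x\in E$.*

**Proof.** Choose sets $T_j\subset\mathcal Y$, $j\in\mathbb Z$, with $T_{j+1}\subset T_j$, such that points of $T_j$ are at least $2^j$ apart and every point of $\mathcal Y$ is at distance less than $2^j$ from $T_j$. To do so, use a single point for all large $j$ and extend maximally as $j$ decreases. Put $D_j:=T_{j-\ell}\setminus T_{j+\ell}$. Each point of $\mathcal Y$ belongs to at most $2\ell$ of these sets, so $\sum_j|D_j|\le2\ell m$.

Fix $j$ and put $s=2^j$. Call a point of $T_{j-\ell}$ *crowded* if it has a companion, that is, another point of $T_{j-\ell}$ at distance less than $12qs$. Points of $T_{j+\ell}$ are at least $32qs$ apart. Their companions therefore lie in $D_j$, and no two of them share a companion. Hence at most $2|D_j|$ points are crowded.

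Let $E_j:=\{x\in E:s\le r(x)<2s\}$. For $x\in E_j$ take $b$ as in (2), and choose $a',b'\in T_{j-\ell}$ within $s/(32q)$ of $a(x)$ and $b$, respectively. Then $0<|a'-b'|<12qs$ and $|x-a'|<3s$. Thus $E_j$ lies within distance $3s$ of the crowded points.

By comparison of volumes, a ball of radius $3s$ contains at most $(7/\delta)^q$ points that are pairwise at least $\delta s$ apart. A maximal $\delta s$-separated subset of $E_j$ therefore has at most $2|D_j|(7/\delta)^q$ points. The balls $B(x,\delta r(x))$ about these points cover $E_j$. Now sum over $j$. □

The lower bounds use two facts. Surrounding a non-target point takes $q+1$ balls, while a ball of bounded radius can come close to only two collinear non-target points.

**Lemma 4.** *Let $0<\rho\le L$ and $\eta:=\rho^2/(10L)$. Consider at most $q$ balls of radius at most $L$, none containing the point $y$. There is a point $p$ with $|p-y|=\rho/2$ such that $B(p,\eta)\subset B(y,\rho)$ meets none of them.*

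**Proof.** Write the balls as $B(c_i,R_i)$. There is a unit vector $v$ with $\langle v,c_i-y\rangle\le0$ for all $i$: take it orthogonal to all but one of the vectors $c_i-y$, and then choose its sign. For $p=y+\rho v/2$,
$$|p-c_i|^2\ge R_i^2+\rho^2/4>(R_i+\eta)^2.$$
The inclusion holds because $\eta\le\rho/10$. □

**Lemma 5.** *Let $y_1,\dots,y_k$ be collinear and pairwise at least $\Delta$ apart. Let $0<\rho\le\min(L,\Delta^2/(3L))$. A ball of radius at most $L$ that contains no $y_i$ meets at most two of the balls $B(y_i,\rho)$.*

**Proof.** For the ball $B(c,R)$ put $h(x):=|x-c|^2-R^2$. Along the line, $h$ is a monic quadratic in arc length. If the ball meets $B(y_i,\rho)$, then $h(y_i)<2R\rho+\rho^2\le\Delta^2$. If this occurred at positions $t_1<t_2<t_3$, then
$$h(t_2)\le\max\{h(t_1),h(t_3)\}-(t_2-t_1)(t_3-t_2)<0,$$
so the ball would contain the middle point. □

**Theorem 2.** *There are constants $K_q=q\ln q+q\ln\ln q+O(q)$ for which the following hold.*

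(i) *For every $\mathcal Y$, the set $\mathbb R^q\setminus\mathcal Y$ is a union of at most $K_q(m+1)$ pure regions. In particular, $\nu(\mathcal X,\mathcal Y)\le K_q(m+1)$ for every $\mathcal X$.*

(ii) *If $k:=m-q-1\ge1$, there are classes with $|\mathcal Y|=m$, $|\mathcal X|\le k(244k^2q^4)^q$ and*
$$\nu(\mathcal X,\mathcal Y)\ge\tfrac12(q+1)(m-q-1).$$

**Proof.** (i) Put
$$\delta:=\frac1{4q\ln q},\qquad\theta:=\Big(\frac{1-\delta}{1+\delta}\Big)^{q-1},\qquad J:=\Big\lceil\theta^{-1}\ln\big(4\ell(7/\delta)^q\big)\Big\rceil.$$
Since $1\ge\theta\ge1-2q\delta=1-1/(2\ln q)>0$, we have $J=q\ln q+q\ln\ln q+O(q)$.

Independently for each $y\in\mathcal Y^*$, draw $J$ independent directions $u$ from $\sigma$ and select the regions $P(y,u)$. By Lemma 1, a given ball from Lemma 3 is contained in no selected region with probability at most $e^{-J\theta}$. The expected number of such balls is at most $m$, so some outcome has at most $m$ of them. For each one, say $B(x,\delta r(x))$, add the pure ball $B(x,r(x))$. Finally, add the regions of Lemma 2.

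This covers $\mathbb R^q\setminus\mathcal Y$ by at most $J(m+1)+m+(q+1)m$ pure regions. Take $K_q:=J+q+2$.

(ii) Let $\mathcal Y$ consist of the collinear points $y_i=(i-1)e_1$, $1\le i\le k$, and the points $b_j=2kq\,u_j$, $0\le j\le q$.

We claim that a pure ball $B(c,R)$ meeting $B(0,k)$ has $R\le L:=2kq^2$. Since $0\in\mathcal Y$, we have $R\le|c|$, which settles the case $|c|<k$. If $|c|\ge k$, use (1) to choose $j$ with $\langle b_j,c\rangle\ge2k|c|$. Then
$$(|c|-k)^2<R^2\le|c-b_j|^2\le|c|^2-4k|c|+4k^2q^2,$$
so $|c|<L$, proving the claim.

Put $\rho=1/(3L)$ and $\eta=\rho^2/(10L)$. Let $\mathcal X$ be the union of maximal $\eta$-separated subsets of the punctured balls $B(y_i,\rho)\setminus\{y_i\}$. These lie in $B(0,k)$, and each subset has at most $(2\rho/\eta+1)^q\le(244k^2q^4)^q$ points.

Consider a cover of $\mathcal X$ by pure balls. If at most $q$ of them met $B(y_i,\rho)$, Lemma 4 would give an uncovered ball $B(p,\eta)$, and by maximality this ball contains a target point. So each $B(y_i,\rho)$ meets at least $q+1$ balls of the cover. By Lemma 5, each ball is counted at most twice. □

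## 3. Random class cover catch digraphs in $\mathbb R^q$

Now let $\mathcal X$ consist of the first $n$ terms of an i.i.d. sequence $X_1,X_2,\dots$ with distribution $F_X$. We keep $\mathcal Y$ fixed and assume throughout that $F_X(\mathcal Y)=0$. A random $\mathcal Y$ independent of the sequence is handled by conditioning. The next lemma moves the centers of a cover onto sample points.

**Lemma 6.** *Let $S$ be the support of $F_X$, let $Z\supset\mathcal Y$ be a finite subset of the interior of $S$, and let $M$ be compact. Suppose that $N$ pure balls with centers in $S$ cover $M\setminus Z$. Then a.s., for all large $n$, the set $\mathcal X\cap M$ is covered by at most $N+(q+1)|Z|+|Z\setminus\mathcal Y|$ catch balls.*

**Proof.** Choose $\varepsilon>0$ so that for each $z\in Z$ the ball $B(z,3\varepsilon)$ lies in $S$ and contains no other point of $Z$. Suppose that sample points $x_0,\dots,x_q$ satisfy $|x_i-z-\varepsilon u_i|<\varepsilon/(4q)$. The ball $B(x_i,|x_i-z|)$ is pure, so it lies in the catch ball of $x_i$. If $0<|p-z|<\varepsilon/q$, then (1) gives an $i$ with
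$$2\langle p-z,x_i-z\rangle\ge\frac{3\varepsilon}{2q}|p-z|>|p-z|^2,$$
that is, $|p-x_i|<|x_i-z|$. Thus $q+1$ catch balls cover $B(z,\varepsilon/q)\setminus\{z\}$. If $z\in Z\setminus\mathcal Y$ is itself a sample point, add its catch ball.

The set $M':=M\setminus\bigcup_{z\in Z}B(z,\varepsilon/q)$ is compact. Let $c_1,\dots,c_N$ be the given centers. The continuous function $\max_j\big(r(c_j)-|p-c_j|\big)$ is positive on $M'$, so it exceeds some $2\beta>0$ there. Since $r$ is 1-Lipschitz, the catch balls of any sample points within $\beta$ of $c_1,\dots,c_N$, respectively, cover $M'$.

We have required sample points in only finitely many fixed open sets, each of positive probability. Almost surely they are all eventually occupied. □

### 3.1. Main result

**Theorem 3.** (i) *Let $S\subset\mathbb R^q$ be closed and let $T$ be a compact subset of its interior. There is a constant $C=C(S,T)$ such that, for every $F_X$ with support $S$ and every $m$-point set $\mathcal Y\subset T$ with $F_X(\mathcal Y)=0$,*
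$$\limsup_{n\to\infty}\gamma(G;n,m)\le(K_q+q+1)\,m+C\quad\text{a.s.}$$

(ii) *For every $m$-point set $\mathcal Y\subset(0,1)^q$ there is an $F_X$ with a continuous density on $[0,1]^q$, and with support $[0,1]^q$, such that*
$$\liminf_{n\to\infty}\gamma(G;n,m)\ge(q+1)\,m\quad\text{a.s.}$$

(iii) *If $F_X$ is uniform on $[0,1]^q$ and $\mathcal Y\subset(0,1)^q$ is collinear, then $\liminf_{n\to\infty}\gamma(G;n,m)\ge(q+1)m/2$ a.s.*

**Proof.** (i) Let $T^h$ denote the closed $h$-neighborhood of $T$, and fix $h>0$ with $T^{3h}\subset S$. Choose a finite set $Z_0\subset T^{2h}$ such that every point of $T^{2h}$ is at distance less than $h$ from $Z_0$. Apply Theorem 2(i) to $Z:=\mathcal Y\cup Z_0$, and keep only the regions meeting $M:=T^h$.

A half-space, or a ball of radius at least $h$, is a union of balls of radius $h$. If it meets $M$, it therefore contains a ball of radius $h$ centered in $T^{2h}$, and hence a point of $Z_0$. So every kept region is a ball of radius less than $h$, with center in $T^{2h}\subset S$. By Lemma 6, a.s. for large $n$ the set $\mathcal X\cap M$ is covered by at most
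$$K_q(m+|Z_0|+1)+(q+1)(m+|Z_0|)+|Z_0|$$
catch balls.

It remains to cover $\mathcal X\setminus M$, where $r>h$. Choose $R$ with $T\subset B(0,R)$. Partition $B(0,2R)\setminus M$ into finitely many sets of diameter less than $h$. One catch ball suffices for each occupied set.

Partition the complement of $B(0,2R)$ into finitely many sets, in each of which the directions $x/|x|$ differ by at most $1/2$. In an occupied set let $x$ be a sample point of largest norm. Every sample point $x'$ in that set satisfies
$$|x-x'|\le|x|-|x'|+|x'|/2\le|x|-R<r(x),$$
so again one catch ball suffices. The set $Z_0$ and both partitions depend only on $S$ and $T$, which proves (i).

(ii) All catch balls have radius at most $L:=\sqrt q$. Put $\rho_n:=(\ln n)^{-2}$ and $\eta_n:=\rho_n^2/(10L)$.

Consider first any density on the cube that is bounded below by a positive constant near $\mathcal Y$. Every ball of radius $\eta_n$ contains a cube of the grid of mesh $\eta_n/(2\sqrt q)$. The balls $B(y,\rho_n)$, $y\in\mathcal Y$, contain $O((\ln n)^{4q})$ such cubes. For large $n$, each is free of sample points with probability at most $\exp(-cn(\ln n)^{-4q})$, where $c>0$ does not depend on $n$. By the Borel–Cantelli lemma, a.s. all these cubes are occupied for large $n$. Lemma 4 then shows:
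$$\text{each }B(y,\rho_n)\text{ meets at least }q+1\text{ balls of any cover of }\mathcal X\text{ by catch balls.}\tag{3}$$

For $m=1$, the uniform density now proves (ii). For $m\ge2$, let $g(x)$ be the second smallest distance from $x$ to a point of $\mathcal Y$, minus the smallest. Take the density proportional to $e^{-1/g(x)}$ on the cube, with value zero where $g=0$. The function $g$ is continuous, is positive on $\mathcal Y$, and vanishes only within finitely many hyperplanes. So the density is continuous, has support $[0,1]^q$, and is bounded below near $\mathcal Y$.

Moreover,
$$P\Big[\min_{i\le n}g(X_i)<\rho_n\Big]=O\big(ne^{-(\ln n)^2}\big),$$
which is summable. Hence a.s., for large $n$, each catch ball meets only one of the balls $B(y,\rho_n)$. Together with (3), this gives $\gamma\ge(q+1)m$.

(iii) Statement (3) applies to the uniform density. By Lemma 5, for large $n$ each catch ball meets at most two of the balls $B(y,\rho_n)$. □

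**Corollary 1.** *Let $c_q$ be the infimum of the constants that can replace $K_q+q+1$ in Theorem 3(i). Then*
$$q+1\le c_q\le q\ln q+q\ln\ln q+O(q).$$

**Proof.** The upper bound is Theorem 3(i). For the lower bound take $S=[0,1]^q$ and $T=[\frac13,\frac23]^q$, and let $m\to\infty$ in Theorem 3(ii). □

Thus the bound $2m$ fails in every dimension $q\ge2$, even in this limiting sense. By Theorem 3(iii), growth of order $q$ already occurs for independent samples, one uniform on a cube and the other uniform on a segment inside it.

### 3.2. A greedy algorithm gives a dimension-free bound

Priebe et al. (2001) analyzed greedy selection among catch balls. For unconstrained covers, the corresponding algorithm repeatedly selects a pure ball with the most uncovered target points. Let $U(n,m)$ be the maximum of $\nu(\mathcal X,\mathcal Y)$ over all dimensions and all disjoint classes of sizes $n$ and $m$.

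**Theorem 4.** *There is an absolute constant $c>0$ such that, for $n\ge16m$ and $\lambda:=\ln(n/m)$,*
$$c\,m\min\Big(m,\frac{\lambda}{\ln\lambda}\Big)\le U(n,m)\le(m+1)\lceil1+\lambda\rceil.$$
*The upper bound holds for the greedy cover.*

**Proof.** By Theorem 1, each greedy step covers at least a fraction $1/(m+1)$ of the remaining points. After $(m+1)\lceil\lambda\rceil$ steps at most $ne^{-\lambda}=m$ points remain. This gives the upper bound.

For the lower bound, let $q\ge2$ be the largest integer with $2q+1\le m$ and $15q\ln q\le\lambda$. If there is none, then $\min(m,\lambda/\ln\lambda)$ is bounded by an absolute constant, and the collinear example of Theorem 1 suffices. Otherwise $q$ is at least a constant multiple of that minimum.

With $k=q$, the example of Theorem 2(ii) has $2q+1$ non-target points and at most $q(244q^6)^q\le q^{15q}\le n/m$ target points. Take $\lfloor m/(2q+1)\rfloor$ translates of it. A pure ball containing a target point has radius at most $2q^3$. So if the translates are far enough apart, no pure ball serves two of them, and
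$$\nu\ge\Big\lfloor\frac m{2q+1}\Big\rfloor\frac{q(q+1)}2\ge\frac{mq}8.$$
Adding points to bring the class sizes up to $n$ and $m$ cannot decrease $\nu$. □

## 4. Discussion

The constant $C$ in Theorem 3(i) can be exponentially large in $q$. For example, if $S$ is a ball and $\mathcal Y$ is its center, each catch ball meets the boundary of $S$ in a cap of angular radius at most $60^\circ$. On the unit sphere $S_q\subset\mathbb R^{q+1}$ no additive constant is needed. In that setting our bounds also give a result on polytopes.

**Theorem 5.** *Let $\mathcal Y\subset S_q$ have $m\ge3$ points.*

(i) *If $F_X$ has support $S_q$ and $F_X(\mathcal Y)=0$, then for geodesic distance $\limsup_{n\to\infty}\gamma(G;n,m)\le(K_q+q+1)m$ a.s.*

(ii) *Some polytope with at most $K_qm$ facets contains $\mathcal Y$ and lies in the closed unit ball. For each $m\ge q+2$ there is a set $\mathcal Y$ for which every polytope between $\mathcal Y$ and the ball has at least $(q+1)(m-q-1)/2$ facets.*

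**Proof.** Project stereographically from a point of $\mathcal Y$ and apply Theorem 2(i) to the other $m-1$ points. This covers $S_q\setminus\mathcal Y$ by at most $K_qm$ pure open caps.

(i) Let $u,v$ be unit tangent vectors at $y\in\mathcal Y$, and let $\alpha,\beta>0$ be small. The open cap centered at $y\cos\alpha+u\sin\alpha$, with $y$ on its boundary, is pure. It contains $y\cos\beta+v\sin\beta$ exactly when $\tan(\beta/2)<\langle u,v\rangle\tan\alpha$. By (1), the catch balls of sample points near the $q+1$ points $y\cos\alpha+u_i\sin\alpha$ therefore cover a fixed punctured neighborhood of $y$. The compactness argument of Lemma 6 covers the rest of the sphere with at most $K_qm$ catch balls.

(ii) Intersect the closed half-spaces complementary to the caps. The resulting polyhedron meets $S_q$ exactly in $\mathcal Y$. Suppose it contained a point outside the closed ball. The segments from that point to a triangle with vertices in $\mathcal Y$ would then meet $S_q$ in infinitely many points, which is impossible. This proves the first assertion.

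For the second, lift the non-target class of Theorem 2(ii) to the sphere. It lies in no hyperplane, since before lifting it contains the vertices and center of a regular simplex. A polytope between $\mathcal Y$ and the ball is thus full-dimensional. Its facets cut off pure open caps that cover all but finitely many points of $S_q$.

These caps project to balls, half-spaces or exteriors of balls. A pure set of either of the last two kinds has convex complement, so it misses $\operatorname{conv}\{b_0,\dots,b_q\}\supset B(0,k)$. Hence the pure balls cover all but finitely many points of each $B(y_i,\rho)$. Lemmas 4 and 5 now apply as in the proof of Theorem 2(ii). □

We have not determined whether $c_q=O(q)$. A gap between $q$ and $q\ln q$ also separates the classical bounds on the density of sphere coverings (Coxeter et al., 1959; Rogers, 1957). There, Bukh et al. (2025) show that independent random placement cannot remove the logarithm. We claim no reduction between the two problems. The regions $P(y,u)$ typically touch at most two non-target points, whereas a Delaunay ball touches at least $q+1$, and a better upper bound might exploit these additional contacts.
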